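# Long-Run Improvement Ratio of Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods are judged by their *improvement ratio*, the fraction of updates that do not lower performance. With a fixed step size, the parameters end up fluctuating around an optimum and the mean improvement vanishes, so one might expect this ratio to settle at one half. We show that, in the large-batch limit, it is never below one half. For a scalar step size, it is strictly above unless the Hessian and the covariance of the gradient estimator commute. This holds in every dimension and for every stable step size. With $m$ parameters, the ratio is at most the probability that a Student variable with $m$ degrees of freedom lies in $[-1,1]$. This bound is attained for $m=2$, and its limit $0.6826\ldots$ is the exact supremum when momentum is allowed. We also find the worst-case order of the excess over one half for small steps, and show that subexponential growth of the batch size leaves the ratio unchanged.

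## 1 Introduction

When a controller is tuned on a running system, each intermediate policy is deployed. An operator therefore cares about how often an update makes things worse, as well as about the final performance. Safe policy gradient methods [1, 2] respond by enlarging the batch until each update is an improvement with high probability. To motivate this, Papini, Pirotta and Restelli [1] measured the improvement ratio of ordinary policy gradient on a scalar control task. Across fixed step and batch sizes, they obtained values from about 24% to 100%. We ask which values this ratio can take in the long run.

Much is known about the long-run regime of stochastic gradient methods. Near an optimum, the iterates are approximately a Gaussian autoregression [3, 4], also when the batches grow [5]. Stationarity gives identities between expectations, which are used as convergence diagnostics [6, 7]. Anisotropic noise can make the stationary process irreversible [8], and signs of increments are an established test of reversibility for time series [9]. Reversibility forces the improvement ratio to be one half. However, these results do not say whether irreversibility moves the ratio, in which direction, or how far. To our knowledge, these questions have not been studied.

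We prove that the direction is always the same: an irreversible gradient method improves more often than it worsens. After fixing notation in Section 2, we establish this in Section 3, first for the Gaussian limit and then for sampled gradients. In Section 4 we bound the ratio from above, using a sharp inequality for indefinite Gaussian quadratic forms. Section 5 gives worked examples. Proofs are collected in Appendix A.

## 2 Preliminaries

Let $J(\boldsymbol\theta)$ be the performance of a policy with parameters $\boldsymbol\theta\in\mathbb R^m$. We consider the update

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\Lambda\hat\nabla J(\boldsymbol\theta_t),$$

where $\hat\nabla J$ averages $N_t$ independent single-trajectory estimates. The batch sizes $N_t$ are deterministic. The step size $\Lambda$ is a fixed symmetric positive definite matrix, such as $\alpha I$ or a diagonal matrix. The improvement ratio after $T$ updates is

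$$\mathrm{IR}_T=\frac1T\,\#\{t<T:\ J(\boldsymbol\theta_{t+1})\ge J(\boldsymbol\theta_t)\}.$$

**Assumption 2.1.** *The function $J$ is $C^2$ near a critical point $\boldsymbol\theta^*$, with $H=-\nabla^2J(\boldsymbol\theta^*)\succ0$ and $\Lambda\prec2H^{-1}$. Near $\boldsymbol\theta^*$, the single-trajectory estimator is unbiased, has bounded third absolute moments, and has continuous covariance. Its covariance at $\boldsymbol\theta^*$ is $\Sigma\ne0$.*

The regularity conditions hold for REINFORCE and G(PO)MDP with linear Gaussian policies, bounded features and rewards, and a finite horizon. Nothing else about reinforcement learning is used, so the results also apply to mini-batch stochastic gradient descent. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

A *balanced form* is a variable $W=\sum_{k=1}^n\lambda_kZ_k^2$, where $n\ge2$, the $Z_k$ are independent standard normals, and the $\lambda_k$ are nonzero with sum zero. Such a variable has no atoms. Define its *phase* $\omega$ and a function $D$ by

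$$\omega(u)=\sum_k\arctan(u\lambda_k),\qquad D(u)=\prod_k(1+u^2\lambda_k^2).$$

Imhof's formula [10] states that

$$\mathbb P(W>0)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(\omega(u)/2)}{u\,D(u)^{1/4}}\,du.\tag{1}$$

## 3 Improvement Ratio for Fixed Step Sizes

In Section 3.1 the performance is quadratic and the noise is Gaussian. In Section 3.2 we show that this model describes the actual algorithm when the batches are large.

### 3.1 Gaussian Framework

Linearizing the update in the coordinates $y=\sqrt N H^{1/2}(\boldsymbol\theta-\boldsymbol\theta^*)$ gives

$$y_{t+1}=Ay_t+\zeta_t,\qquad A=I-H^{1/2}\Lambda H^{1/2},\qquad S=H^{1/2}\Lambda\Sigma\Lambda H^{1/2},\tag{2}$$

with independent $\zeta_t\sim\mathcal N(0,S)$. Here $A$ is symmetric, $\|A\|<1$, and $S\succeq0$ is nonzero. Every such pair $(A,S)$ arises from a scalar step size. The stationary solution has covariance $C=\sum_{k\ge0}A^kSA^k$.

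The performance gap is proportional to $|y|^2$. For the stationary solution, we define

$$W=|y_1|^2-|y_0|^2,\qquad\rho=\mathbb P(W\le0).$$

Since $W$ is a nonzero Gaussian quadratic form with mean zero, it is balanced. The ratio $\rho$ is continuous in $(A,S)$ and unchanged by scaling $S$. Our first step determines the sign of the phase.

**Lemma 3.1.** *The phase of $W$ satisfies $\omega(u)\le0$ for all $u>0$. It vanishes identically if $AS=SA$. Otherwise, it is negative for all small $u>0$.*

This cannot be inserted directly into (1). In high dimension the phase can be large, and then its sine oscillates. We remove the oscillation by integrating along a path of steepest descent, a classical device for evaluating such distributions [11].

**Lemma 3.2.** *For a balanced form $W$, let $K(z)=\sum_k\log(1-\lambda_kz)$ on the upper half-plane, with principal logarithms. For each $u>0$ there is exactly one point $z(u)=x(u)+iu$ at which $K$ is real, and $x(u)$ has the sign of $-\omega(u)$. The value $r=K(z(u))$ increases strictly from $0$ to $\infty$. The angle $\psi(r)=\arg z(u)$ is smooth, tends to $\pi/2$ as $r\to0$, and satisfies*

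$$\mathbb P(W>0)=\frac1{2\pi}\int_0^\infty\psi(r)\,e^{-r/2}\,dr.\tag{3}$$

A nonpositive phase keeps the angle at or below $\pi/2$. This gives our main result.

**Theorem 3.3.** *Under Assumption 2.1, $\rho\ge1/2$. Equality holds if and only if*

$$H\Lambda\Sigma=\Sigma\Lambda H.$$

*For a scalar step size, this means that $H$ and $\Sigma$ commute.*

The ratio is thus exactly one half for a single parameter, for Newton steps, and for noise covariance proportional to $H$. For a generic problem with at least two parameters, improvements are strictly more frequent than deteriorations. Since the mean change is zero, deteriorations are then larger on average.

Observing (2) every $k$ steps replaces $A$ by the symmetric matrix $A^k$. The theorem therefore also compares distant iterates.

**Corollary 3.4.** *At stationarity, $\mathbb P(|y_{t+k}|\le|y_t|)\ge1/2$ for every $k\ge1$.*

### 3.2 Sampled Framework

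With a constant batch size, rare large errors may eventually carry the parameters away from $\boldsymbol\theta^*$. To study a single optimum, we start in the region $|H^{1/2}(\boldsymbol\theta-\boldsymbol\theta^*)|\le b$ and discard any update that would leave it. For small fixed $b$, update $t$ is discarded with probability $O(1/N_t)$.

We allow the batch size to grow by a factor $q$ per update, where $1\le q<\|A\|^{-2}$. For the stationary solution of $y_{t+1}=\sqrt q\,(Ay_t+\zeta_t)$, put

$$\rho_q=\mathbb P\big(|y_1|^2\le q|y_0|^2\big),$$

so that $\rho_1=\rho$. The next result uses a Gaussian approximation of a standard kind [3, 5].

**Theorem 3.5.** *Under Assumption 2.1, fix such a $q$ and a sufficiently small $b$. For every $\varepsilon>0$ there is $\kappa>0$ with the following property. If $N_t\ge1/\kappa$ and $|N_{t+1}/N_t-q|\le\kappa$ for all large $t$, then*

$$\limsup_{T\to\infty}\ \mathbb E\,|\mathrm{IR}_T-\rho_q|\le\varepsilon.$$

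Large constant batches therefore give a long-run ratio close to $\rho$. Any schedule with $N_t\to\infty$ and $N_{t+1}/N_t\to1$ gives exactly $\rho$. This includes polynomial growth of any degree.

Geometric growth does affect the ratio. Theorem 3.3, applied to $\sqrt qA$, gives $\rho_q\ge1/2$, and $\rho_q<1$ because Gaussian noise is unbounded. Thus a geometric schedule needs a growth factor of at least $\|A\|^{-2}$ to reach ratio one. This is the growth factor of $|\nabla J|^{-2}$ along a generic noiseless run on the quadratic model. It agrees with the inverse-square dependence on the gradient of the adaptive batch size in [1].

## 4 Upper Bounds on the Improvement Ratio

We now ask how far above one half the ratio can be. Throughout this section we work in the Gaussian framework.

### 4.1 Student's Bound

Define

$$p_m=\mathbb P\Big(Z_0^2\le\frac1m\sum_{k=1}^mZ_k^2\Big),\qquad p_\infty=\mathbb P(Z_0^2\le1)=0.6826\ldots$$

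Then $p_1=1/2$ and $p_2=1/\sqrt3$. The distribution function of $Z_0^2$ is strictly concave on $[0,\infty)$, so $p_m<p_\infty$ by Jensen's inequality.

**Lemma 4.1.** *If a balanced form $W$ has at most $m$ negative coefficients, then $\mathbb P(W\le0)\le p_m$.*

In particular, every balanced form takes each sign with probability greater than $1-p_\infty=0.3173\ldots$, and this constant is optimal. He, Luo, Nie and Zhang [12] obtained the constant $3/100$ for centred indefinite forms. Related extremal problems for nonnegative forms were solved by Székely and Bakirov [13].

**Theorem 4.2.** *With $m$ parameters, $1/2\le\rho\le p_m$. For $m=2$, the set of possible values of $\rho$ is exactly $[1/2,\,1/\sqrt3]$.*

### 4.2 Momentum

The upper bound uses only stationarity and joint Gaussianity. It therefore also covers Polyak's heavy-ball method [14], whose Gaussian model is

$$y_{t+1}=(I-\alpha H)y_t+\beta(y_t-y_{t-1})+\zeta_t,\qquad0\le\beta<1.\tag{4}$$

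**Theorem 4.3.** *Over all dimensions and all stable instances of (4) with nonzero noise, the supremum of the stationary improvement ratio is $p_\infty$. It is not attained.*

### 4.3 Small Step Sizes

Let $\bar\rho(\eta)$ be the supremum of $\rho$ over all dimensions and all instances of (2) with $\|I-A\|\le\eta$. For a scalar step size, this condition is $\alpha\|H\|\le\eta$.

**Theorem 4.4.** *As $\eta\to0$,*

$$\bar\rho(\eta)-\frac12=\Theta\Big(\sqrt\eta\,\log\frac1\eta\Big).$$

A cautious step size thus pushes the long-run ratio down to one half, uniformly in the dimension, the conditioning and the noise covariance.

## 5 Worked Examples

The following examples are analytical; we ran no simulations.

**The scalar control task.** The task in [1] has one parameter, for which $\rho=1/2$ at every stable step size. In Table 1 of that paper, the runs with the largest product of step size and number of updates have $\alpha=10^{-3}$ and $N=100$. Their reported ratios are 49.79% and 50.4%. The remaining runs had less time to equilibrate, and our results make no prediction for them.

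**Gaussian policies.** Every pair $(H,\Sigma)$ can be approached, up to the scale of $\Sigma$, by a one-step problem with policy $\mathcal N(\boldsymbol\theta^T\boldsymbol\phi(s),\sigma^2)$. Write $H=\sum_{j\le m}h_jh_j^T$ and $\Sigma=\sum_{j\le m}b_jb_j^T$, and take $2m$ equally likely states:

- The first $m$ states have features $h_j$ and reward $2me^{\sigma^2/2}\cos a$ for action $a$.
- The other $m$ states have features $b_j$ and constant reward $R$.

Then $J(\boldsymbol\theta)=R/2+\sum_j\cos(h_j^T\boldsymbol\theta)$ has Hessian $-H$ at the origin. The covariance of REINFORCE without a baseline is $R^2\Sigma/(2m\sigma^2)+O(1)$ there. Letting $R\to\infty$ shows that our extremal examples are limits of genuine policy gradient problems.

**Large batches are needed.** Let $y_{t+1}=y_t/2+\zeta_t$, with $\zeta_t$ uniform on $\{-1,1\}$. The stationary law is uniform on $[-2,2]$. Up to null events, an update improves exactly when $\zeta_ty_t<0$ and $|y_t|>2/3$. The ratio is $1/3$.

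**Contraction is not enough.** In (2), take $S=I$ and the nonsymmetric matrix $A=\frac12e_2e_1^T$ on $\mathbb R^2$. Every noiseless update at least halves $|y|$. Nevertheless, $\rho<1/2$, as shown in Appendix B. Theorem 3.3 thus depends on the symmetry that a gradient update provides.

## 6 Conclusions

With large batches and a fixed step size, policy gradient improves at least as often as it worsens in the long run, and generically more often. Its ratio stays below $0.683$ under subexponential batch growth, and approaches one half for small steps.

Three questions remain open. We have not found the largest value of $\rho$ without momentum for $m\ge3$. We do not know whether the lower bound of one half extends to momentum. Finally, the greedy coordinate rule of [1] chooses $\Lambda$ from the data, and is not covered by our analysis.

## A Proofs

We begin with a matrix lemma. Fix a real symmetric matrix $B$. For complex Hermitian $X,Y\succeq0$, define

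$$Q(X,Y)=\begin{pmatrix}X&X^{1/2}BY^{1/2}\\Y^{1/2}BX^{1/2}&-Y\end{pmatrix},\qquad F(X,Y)=\operatorname{tr}\arctan Q(X,Y).$$

**Lemma A.1.** *The function $F$ has the following properties.*

1. *$F(X,Y)=-F(Y,X)$.*
2. *$F(UXU^*,UYU^*)=F(X,Y)$ for every unitary $U$ commuting with $B$.*
3. *$F$ is concave in $X$ and convex in $Y$.*

*Proof.* Conjugation by $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ turns $Q(X,Y)$ into $-Q(Y,X)$, which gives the first property. Conjugation by $\operatorname{diag}(U,U)$ gives the second.

For the third, note that $F$ is a continuous branch of $\arg\det(I+iQ)$. Taking a Schur complement,

$$\det(I+iQ)=\det(I-iY)\det(I+XP),$$

where

$$P=iI+B(Y+iY^2)(I+Y^2)^{-1}B.$$

Write $\operatorname{Re}M=(M+M^*)/2$ and $\operatorname{Im}M=(M-M^*)/(2i)$. A matrix with definite imaginary part is invertible, and

$$\operatorname{Re}(M^{-1})=M^{-1}(\operatorname{Re}M)M^{-*},\qquad\operatorname{Im}(M^{-1})=-M^{-1}(\operatorname{Im}M)M^{-*}.$$

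We have $\operatorname{Re}P\succeq0$ and $\operatorname{Im}P\succ0$. Applying these identities twice shows that $G=(P^{-1}+X)^{-1}$ exists, with $\operatorname{Re}G\succeq0$ and $\operatorname{Im}G\succ0$.

For fixed $Y$, the function $F$ differs by a constant from a branch of $\operatorname{Im}\log\det(P^{-1}+X)$. Its second derivative along a segment with Hermitian direction $E$ is therefore

$$-\operatorname{Im}\operatorname{tr}(GEGE)=-2\operatorname{tr}\big[(\operatorname{Re}G)\,E\,(\operatorname{Im}G)\,E\big]\le0.$$

This proves concavity in $X$. Convexity in $Y$ follows from the first property. ∎

**Proof of Lemma 3.1.** Work in an orthonormal eigenbasis of $A$, and write $A=\tanh\tau$ with $\tau=\operatorname{diag}(\tau_j)$. Put

$$B=\sinh\tau,\qquad\tilde C=(\operatorname{sech}\tau)\,C\,(\operatorname{sech}\tau).$$

We can represent $\zeta_0=S^{1/2}\xi$ and $y_0=(\cosh\tau)\tilde C^{1/2}\xi'$, with independent standard normal vectors $\xi,\xi'$. Expanding $W=|Ay_0+\zeta_0|^2-|y_0|^2$ shows that its matrix in $(\xi,\xi')$ is $Q(S,\tilde C)$. Hence $\omega(u)=F(uS,u\tilde C)$.

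Since $C_{jk}=S_{jk}/(1-\tanh\tau_j\tanh\tau_k)$, we have

$$\tilde C_{jk}=S_{jk}\operatorname{sech}(\tau_j-\tau_k).\tag{5}$$

The function $\operatorname{sech}$ is the characteristic function of the even density $f(v)=\frac12\operatorname{sech}(\pi v/2)$. As is standard for such entrywise multipliers [15], this turns (5) into an average of unitary conjugates:

$$\tilde C=\int S_v\,f(v)\,dv,\qquad S_v=e^{iv\tau}Se^{-iv\tau}.$$

The first two parts of Lemma A.1 give

$$F(uS,uS_v)=F(uS_{-v},uS)=-F(uS,uS_{-v}).$$

This bounded function of $v$ is thus odd. By convexity in the second argument,

$$\omega(u)\le\int F(uS,uS_v)\,f(v)\,dv=0.$$

If $AS=SA$, then $\tilde C=S$, and $\omega=0$ by antisymmetry.

For the remaining claim, the coefficients $\lambda_k$ are the nonzero eigenvalues of

$$\begin{pmatrix}I&0\\0&-I\end{pmatrix}\operatorname{Cov}\begin{pmatrix}y_1\\y_0\end{pmatrix}=\begin{pmatrix}C&AC\\-CA^T&-C\end{pmatrix}.$$

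Taking the trace of the cube gives

$$\sum_k\lambda_k^3=3\operatorname{tr}(C^3A^TA)-3\operatorname{tr}(CAC^2A^T).\tag{6}$$

Now use an orthonormal eigenbasis of $C$, with eigenvalues $c_j\ge0$. By the symmetry of $A$,

$$\sum_k\lambda_k^3=\frac32\sum_{j,k}A_{jk}^2(c_j-c_k)^2(c_j+c_k).\tag{7}$$

If this vanishes, then $A$ commutes with $C$, and hence with $S=C-ACA$. So if $AS\ne SA$, the sum is positive, and $\omega(u)=-\frac{u^3}3\sum_k\lambda_k^3+O(u^5)$ is negative for small $u>0$. ∎

**Proof of Lemma 3.2.** For $z=x+iu$ with $u>0$,

$$\partial_x\operatorname{Im}K(z)=\operatorname{Im}K'(z)=-u\sum_k\frac{\lambda_k^2}{|1-\lambda_kz|^2}<0.$$

Let $n_+,n_-\ge1$ count the positive and negative coefficients. As $x$ runs from $-\infty$ to $\infty$, $\operatorname{Im}K$ decreases from $\pi n_-$ to $-\pi n_+$. It therefore has a unique zero $x(u)$, which is smooth in $u$ by the implicit function theorem. Since $\operatorname{Im}K(iu)=-\omega(u)$, this zero has the sign of $-\omega(u)$.

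Differentiating $r(u)=K(z(u))$ gives

$$1=\operatorname{Im}z'(u)=r'(u)\operatorname{Im}\frac1{K'(z(u))},$$

so $r'(u)>0$. Moreover, $r(u)\ge\sum_k\log(u|\lambda_k|)\to\infty$ as $u\to\infty$.

Near zero, $K(z)=-\frac12z^2\sum_k\lambda_k^2+O(|z|^3)$. For each $\varepsilon>0$ and small $u$, the function $\operatorname{Im}K$ thus has opposite signs at $\pm\varepsilon u+iu$. Hence $x(u)=o(u)$, so $r\to0$ and $\psi\to\pi/2$ as $u\to0$.

We have $\mathbb Ee^{zW/2}=e^{-K(z)/2}$ in a strip around the imaginary axis. For small $c>0$, Laplace inversion and conjugate symmetry give

$$\mathbb P(W>0)=\frac1\pi\operatorname{Im}\int_c^{c+i\infty}e^{-K(z)/2}\,\frac{dz}z.$$

The integrand is holomorphic in the upper half-plane. It is $O(|z|^{-2})$ at infinity there, because $n\ge2$. Take $c=|z(u_0)|$, and deform the path into the circular arc from $c$ to $z(u_0)$, followed by the curve $z(u)$ for $u\ge u_0$.

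Let $r_0=r(u_0)$. As $u_0\to0$, the imaginary part of the integral over the arc is $\psi(r_0)+o(1)$. Over the curve it is

$$\int_{r_0}^\infty e^{-r/2}\,d\psi(r)=-e^{-r_0/2}\psi(r_0)+\frac12\int_{r_0}^\infty\psi(r)e^{-r/2}\,dr.$$

Adding the two contributions and letting $u_0\to0$ proves (3). ∎

**Proof of Theorem 3.3.** By Lemmas 3.1 and 3.2, $\psi\le\pi/2$ everywhere. Equality holds everywhere if $AS=SA$, and otherwise fails on an interval. By (3), $\mathbb P(W>0)\le1/2$, with equality exactly when $AS=SA$. Substituting (2) and cancelling the invertible outer factors turns this condition into $H\Lambda\Sigma=\Sigma\Lambda H$. ∎

**Proof of Theorem 3.5.** Put $x_t=H^{1/2}(\boldsymbol\theta_t-\boldsymbol\theta^*)$. The proposed next point is

$$Ax_t+e(x_t)+N_t^{-1/2}\hat\zeta_t,$$

where $e(x)=o(|x|)$ and

$$\hat\zeta_t=\sqrt{N_t}\,H^{1/2}\Lambda\big(\hat\nabla J(\boldsymbol\theta_t)-\nabla J(\boldsymbol\theta_t)\big).$$

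Choose $\bar a>\|A\|$ with $q\bar a^2<1$. Take $b$ small enough that Assumption 2.1 applies and $|Ax+e(x)|\le\bar a|x|$ whenever $|x|\le b$. Given the past, $\hat\zeta_t$ has mean zero and second moment at most a constant $V$. An update is therefore discarded with probability at most $V/(N_t(1-\bar a)^2b^2)$.

When an update is discarded, the retained point has smaller norm than the proposed one. So $\hat y_t=\sqrt{N_t}\,x_t$ satisfies, for large $t$,

$$\mathbb E|\hat y_{t+1}|^2\le(q+\kappa)\big(\bar a^2\,\mathbb E|\hat y_t|^2+V\big).$$

For small $\kappa$, it follows that eventually $\mathbb E|\hat y_t|^2\le V'$, with $V'$ independent of the schedule.

Consider a sequence of runs with $\kappa_\ell\to0$. Take times $t_\ell$ so late that the schedule conditions and this moment bound hold from time $t_\ell-\ell$ onward. The shifted processes $(\hat y_{t_\ell+j},\hat\zeta_{t_\ell+j})_j$ are tight on each finite set of indices $j\in\mathbb Z$. At each fixed index:

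- $x_t$ and $\sqrt{N_t}\,e(x_t)$ tend to zero in probability.
- The probability of discarding the update tends to zero.
- By Lyapunov's central limit theorem, the conditional characteristic function of $\hat\zeta_t$ tends in probability to that of $\mathcal N(0,S)$.

Every limit process thus satisfies $y_{j+1}=\sqrt q(Ay_j+\zeta_j)$ for all $j\in\mathbb Z$, with independent Gaussian noise and uniformly bounded second moments. Iterating backward identifies it as the stationary solution.

By Taylor's theorem, the variables $2N_t(J(\boldsymbol\theta_t)-J(\boldsymbol\theta_{t+1}))$ at times $t=t_\ell+j$ converge jointly in law to $|y_{j+1}|^2/q-|y_j|^2$. These are nonzero Gaussian quadratic forms, so they have no atom at zero. The improvement indicators therefore converge jointly in law as well.

The stationary solution is a shift-equivariant function of an i.i.d. sequence, so it is ergodic. Choose $n$ such that its improvement ratio over $n$ steps is within $\varepsilon/2$ of $\rho_q$ in $L^1$. For small enough $\kappa$, every sufficiently late block of $n$ actual updates then has ratio within $\varepsilon$ of $\rho_q$ in $L^1$. Otherwise we could select runs and times contradicting the convergence just proved. Splitting the first $T$ updates into blocks completes the proof. ∎

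**Proof of Lemma 4.1.** Let $\psi$ and $\psi_*$ be the angles of Lemma 3.2 for $W$ and for

$$W_*=Z_0^2-\frac1m\sum_{k=1}^mZ_k^2.$$

By (3), it suffices to prove $\psi\ge\psi_*$ pointwise. The phase of $W_*$ is $\arctan u-m\arctan(u/m)\le0$, so $\psi_*\le\pi/2$. We may therefore fix $r$ with $\chi:=\psi(r)<\pi/2$. Let $z=|z|e^{i\chi}$ be the corresponding point of the curve of $W$.

For $\varphi\in(-\chi,\pi-\chi)$, define

$$s(\varphi)=\frac{\sin\varphi}{\sin(\chi+\varphi)},\qquad g(\varphi)=\log\frac{\sin\chi}{\sin(\chi+\varphi)}+\varphi\cot\chi.$$

The function $s$ is an increasing bijection onto $\mathbb R$, with $s'(\varphi)=\sin\chi/\sin^2(\chi+\varphi)$. In particular, it is concave on $(-\chi,0]$. The function $g$ is convex, with minimum $g(0)=0$. Also,

$$1-s(\varphi)e^{i\chi}=\frac{\sin\chi}{\sin(\chi+\varphi)}\,e^{-i\varphi}.$$

Define $\varphi_k$ by $s(\varphi_k)=\lambda_k|z|$. The conditions $\sum_k\lambda_k=0$ and $K(z)=r$ become

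$$\sum_ks(\varphi_k)=0,\qquad\sum_k\varphi_k=0,\qquad\sum_kg(\varphi_k)=r.\tag{8}$$

Let $\Phi$ be the sum of the positive $\varphi_k$. Pad the negative ones with zeros to obtain $m$ numbers, whose mean is $-\Phi/m$. Jensen's inequality, followed by concavity and $s(0)=0$, gives

$$\sum_{\varphi_k<0}s(\varphi_k)\le m\,s(-\Phi/m)\le\sum_{\varphi_k>0}m\,s(-\varphi_k/m).$$

By (8), some positive $\varphi_j$ therefore satisfies $d(\varphi_j)\ge0$, where

$$d(\varphi)=s(\varphi)+m\,s(-\varphi/m),\qquad0\le\varphi<\min(\pi-\chi,\ m\chi).$$

We have $d(0)=0$. For $\varphi>0$, the derivative

$$d'(\varphi)=\sin\chi\,\big[\csc^2(\chi+\varphi)-\csc^2(\chi-\varphi/m)\big]$$

has the sign of $2\chi+(1-1/m)\varphi-\pi$. It is initially negative and changes sign at most once. Since $d(\varphi_j)\ge0$, the function $d$ has exactly one positive zero $\varphi_*$, and $\varphi_*\le\varphi_j\le\Phi$. Convexity of $g$ now gives

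$$r\ge g(\varphi_j)+m\,g(-\Phi/m)\ge g(\varphi_*)+m\,g(-\varphi_*/m)=:r_*.$$

Equations (8) for $W_*$ show that the points of its curve with argument $\chi$ correspond exactly to the positive zeros of $d$. Hence $\psi_*(r_*)=\chi$. The same reasoning applies to any angle below $\pi/2$, so $\psi_*$ takes each such value at most once. Since $\psi_*$ is continuous and starts at $\pi/2$, it cannot exceed $\chi$ after $r_*$. Thus $\psi_*(r)\le\chi=\psi(r)$. ∎

**Proof of Theorem 4.2.** The form $|y_1|^2-|y_0|^2$ is nonnegative on the subspace $y_0=0$, which has codimension at most $m$. It thus has at most $m$ negative coefficients. Lemma 4.1 and Theorem 3.3 give the two bounds.

For $m=2$, take

$$A=\begin{pmatrix}0&a\\a&0\end{pmatrix},\qquad S=e_1e_1^T,\qquad C=\frac{\operatorname{diag}(1,a^2)}{1-a^4}.$$

Writing $y_0=(v,w)$ and $\zeta_0=(\xi,0)$, we obtain

$$W=-(1-a^2)v^2+\big[(aw+\xi)^2-w^2\big].$$

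Let $h=1/(1+a^2)$. In standard normal variables, the first term has coefficient $-h$. The bracket is independent of it, with trace $h$ and determinant $-a^2/(1-a^4)$.

For $a^2=(\sqrt{17}-3)/2$, this determinant equals $-2h^2$. The coefficients of $W$ are then $(2h,-h,-h)$, so

$$\rho=p_2=\mathbb Ee^{-Z_0^2}=1/\sqrt3.$$

At $a=0$ we have $\rho=1/2$, and continuity gives all intermediate values. ∎

**Proof of Theorem 4.3.** For the stationary solution of (4), $|y_1|^2-|y_0|^2$ is again balanced, with at most $m$ negative coefficients. The ratio is therefore at most $p_m<p_\infty$.

For sharpness, we use a tridiagonal Hessian of the kind familiar from lower bounds in convex optimization [16]. Let $\Gamma$ be the adjacency matrix of the path on $m$ vertices, and set

$$\alpha H=(1+\beta)I-\sqrt\beta\,\Gamma,\qquad\zeta_t=\xi_te_1,$$

with independent standard normal $\xi_t$. Since $\|\Gamma\|<2$, we have $H\succ0$, and every characteristic root of (4) has modulus $\sqrt\beta$. The stationary solution is

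$$y_t=\sum_{k\ge0}\beta^{k/2}v_k\,\xi_{t-1-k},\qquad v_{-1}=0,\quad v_0=e_1,\quad v_{k+1}=\Gamma v_k-v_{k-1}.$$

The vectors $v_k$ run periodically through $e_1,\dots,e_m,0,-e_m,\dots,-e_1,0$. The first $m$ are orthonormal, and the rest of the series has second moment at most $\beta^m/(1-\beta)$.

As $m\to\infty$, it follows that $|y_t|^2\to\sum_k\beta^k\xi_{t-1-k}^2$ in probability. Hence

$$|y_1|^2-|y_0|^2\ \longrightarrow\ \xi_0^2-(1-\beta)\sum_{k\ge0}\beta^k\xi_{-1-k}^2.$$

The subtracted term has mean $1$ and variance $2(1-\beta)/(1+\beta)$. As $\beta\to1$, the right side thus tends to $\xi_0^2-1$. Neither limit has an atom at zero, so the ratio approaches $p_\infty$. ∎

**Proof of Theorem 4.4.** All implied constants are absolute, and $\eta$ is small.

*Upper bound.* Split $Q=Q(S,\tilde C)$ into its off-diagonal part $Q_{\rm o}$ and its block-diagonal part $Q_{\rm d}=\operatorname{diag}(S,-\tilde C)$. Let $a_j\in[1-\eta,1)$ be the eigenvalues of $A$. By (5), $\operatorname{tr}Q_{\rm d}=0$ and

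$$\|Q_{\rm d}\|_F^2\le2\|S\|_F^2,\qquad\|Q_{\rm o}\|_F^2=2\sum_{j,k}S_{jk}^2\frac{a_ja_k}{1-a_ja_k}\ge\frac{\|S\|_F^2}{4\eta}.$$

Scale $S$ so that $\|Q_{\rm o}\|_F=1$. Then $\|Q_{\rm d}\|_F\le\varepsilon:=\sqrt{8\eta}$.

The spectrum of $Q_{\rm o}$ is symmetric about zero, so $\|Q\|\le2^{-1/2}+\varepsilon\le0.9$. Also $\sum_k\lambda_k^2\ge1$. Hence $\sum_{j<k}\lambda_j^2\lambda_k^2\ge0.09$, which gives

$$D(u)^{-1/4}\lesssim(1+u)^{-1}.\tag{9}$$

Let $w(x)=x^2/(1+x^2)$ and $n(u)=\operatorname{tr}w(uQ)$. The function $\operatorname{tr}\arctan(uQ_{\rm o}+suQ_{\rm d})$ vanishes at $s=0$. Differentiating in $s$ and using $\operatorname{tr}Q_{\rm d}=0$ gives

$$\omega(u)=-u\int_0^1\operatorname{tr}\big[Q_{\rm d}\,w(uQ_{\rm o}+suQ_{\rm d})\big]\,ds.$$

The function $w$ is 1-Lipschitz with values in $[0,1]$. By the Hoffman–Wielandt inequality,

$$\|w(uQ_{\rm o}+suQ_{\rm d})\|_F\le\sqrt{n(u)}+u\varepsilon.$$

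Thus $|\omega(u)|\le u\varepsilon(1+\sqrt{n(u)})$ for $u\le1/\varepsilon$. Furthermore,

$$\frac{D(u/\sqrt2)}{D(u)}=\prod_k\Big(1-\frac{w(u\lambda_k)}2\Big)\le e^{-n(u)/2}.$$

Since $(1+\sqrt n)e^{-n/8}$ is bounded, (9) yields $(1+\sqrt{n(u)})D(u)^{-1/4}\lesssim(1+u)^{-1}$. Formula (1) now gives

$$\rho-\frac12\lesssim\int_0^{1/\varepsilon}\frac{\varepsilon\,du}{1+u}+\int_{1/\varepsilon}^\infty\frac{du}{u^2}\lesssim\varepsilon\log\frac1\varepsilon.$$

*Lower bound.* Take $A=\operatorname{diag}(1-\eta,\,1-\eta/2)$, and let every entry of $S$ equal $1$. The form $W$ involves three Gaussian variables and is nonpositive on the hyperplane $\zeta_0=0$. Its coefficients can therefore be written as $\nu\,(1,\,-(1-\delta),\,-\delta)$, with $\nu>0$ and $0\le\delta\le1/2$.

The Frobenius norms above give $\nu^2\asymp1/\eta$. The matrix $\eta C$ converges to

$$\begin{pmatrix}1/2&2/3\\2/3&1\end{pmatrix},$$

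which does not commute with $\operatorname{diag}(1,1/2)$. So (7) gives $3\nu^3\delta(1-\delta)\asymp1/\eta$, and hence $\delta\asymp\sqrt\eta$.

Rescale to $\nu=1$. Then

$$-\omega(u)=\arctan(\delta u)-\big[\arctan u-\arctan((1-\delta)u)\big]\in[0,\pi/2].$$

In particular, the integrand in (1) is nonpositive everywhere. For $2\le u\le1/\delta$, the first term is at least $\pi\delta u/4$, the bracket is at most $\delta u/2$, and $D(u)\le2(1+u^2)^2$. Therefore

$$\rho-\frac12\gtrsim\int_2^{1/\delta}\frac{\delta}{u}\,du\gtrsim\sqrt\eta\,\log\frac1\eta.\qquad∎$$

## B More on the Worked Examples

For the nonsymmetric example of Section 5, $C=\operatorname{diag}(1,5/4)$. Identity (6) does not require symmetry, and gives $\sum_k\lambda_k^3=-3/16$.

The form has two positive and two negative coefficients, so $|\omega(u)|<\pi$. Since the four coefficients sum to zero,

$$D(u)^{1/2}\sin\omega(u)=\operatorname{Im}\prod_k(1+iu\lambda_k)=-\frac{u^3}3\sum_k\lambda_k^3>0.$$

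Thus $\omega(u)>0$ for all $u>0$. Lemma 3.2 gives $\psi>\pi/2$ everywhere, and so $\rho<1/2$.
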